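# The Expressive Power of Lyapunov Stable Horn Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**: Ma, Sui and Xu showed that a subterm condition on a finite Horn logic program makes its least Herbrand model recursive, and makes all its fixed points Lyapunov stable with $\delta(\epsilon)=\epsilon$. We determine which sets of ground terms finite Horn programs can define when only stability is required. We assume finitely many constant and function symbols, at least one of each, and allow auxiliary predicates. With $\delta(\epsilon)=\epsilon$, the definable sets are exactly those decidable in time polynomial in the number of ground terms no deeper than the input. With $\delta(\epsilon)=\epsilon/2$, the next possible constant, they are exactly the recursively enumerable sets, and one local variable in one clause suffices. Without local variables, stability of all fixed points forces the least model to be recursive, although stability of the least fixed point alone does not. Conversely, every recursive set is defined by a program without local variables whose unique fixed point is globally attracting and stable with $\delta(\epsilon)=\epsilon/2$.

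## 1. Introduction

A knowledge base is seldom correct about all of its very complex facts. One would like errors in such facts to leave the simple conclusions untouched, however long the reasoning goes on. One would also like to know how much expressive power this demand costs.

Ma, Sui and Xu [9] formalized the demand while studying limits of Horn logic programs. Their Assumption 4.2, which we call the *subterm condition*, requires each term in the body of a clause to occur in its head. They derived three properties from it. First, the least model operator $\mathbf M$ commutes with set-theoretic limits:

$$\mathbf M(\lim_{n\to\infty}\Pi_n)=\lim_{n\to\infty}\mathbf M(\Pi_n).\tag{$*$}$$

Second, the least model of a finite program is recursive. Third, every fixed point of the consequence operator is Lyapunov stable, with $\delta(\epsilon)=\epsilon$, in the depth metric [6, 12]. They asked for more general conditions and suggested a connection between stability and $(*)$. The sequel [8] retains the subterm condition. This leads to our question: *if the subterm condition is dropped and only stability is kept, how complex can the least Herbrand model be?*

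We give an exact answer for finite programs over a finite set of constant and function symbols, with at least one of each. A program is *covered* if each variable of a clause occurs in its head. Let $N(t)$ be the number of ground terms no deeper than $t$. The sets of ground terms definable with auxiliary predicates are as follows.

| Requirement | Covered programs | All programs |
|---|---|---|
| $\delta=\epsilon$ at all fixed points, or only at the least | time polynomial in $N(t)$ | time polynomial in $N(t)$ |
| $\delta=\epsilon/2$ at a unique, globally attracting fixed point | recursive | recursive |
| $\delta=\epsilon/2$ at all fixed points | recursive | recursively enumerable |
| $\delta=\epsilon/2$ at the least fixed point | recursively enumerable | recursively enumerable |

The last three rows stay the same if $\delta(\epsilon)$ is unrestricted. Any requirement $\delta=c\epsilon$ with $1/2<c\le1$ is equivalent to $\delta=\epsilon$. Thus the smallest loss in the constant removes every complexity bound. With one constant and one unary function symbol, as in the examples of [9], it takes us from polynomial time to undecidability.

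Several earlier results are close to ours. Unrestricted Horn programs define all recursively enumerable (r.e.) sets [1]. Bezem [3] computed all total recursive functions by recurrent programs, and Seda and Hitzler [14] represented all partial recursive functions by strictly level-decreasing programs. Their level mappings are chosen to suit the program, whereas our level is always depth and the stability constant is fixed in advance. Givan and McAllester [7] characterized polynomial time on terms by inference restricted to subterms. We follow their use of function-free programs in Theorem 4.4. The idea that robustness yields decidability by making the complement enumerable appears in Asarin and Bouajjani [2]. Delvenne, Kůrka and Blondel [5] proved that an effective symbolic system which is equicontinuous at every point is not universal. For covered programs, we obtain a recursive least model from equicontinuity at the fixed points alone.

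Section 2 fixes the definitions. Section 3 gives two small examples, the second of which contains the idea of our constructions. Section 4 proves the results in the table. Section 5 applies them to the rate of convergence in $(*)$.

We write $\Pi,\Gamma,\Delta$ for programs, $I,J$ for interpretations, $A,B$ for atoms and $t,u$ for ground terms. Tuples are written $\vec x,\vec s$.

## 2. The basic definitions

Let $L$ be a finite set of constant and function symbols, with at least one of each kind. Constants are treated as symbols of arity $0$. Order the symbols with the constants first. Let $a$ be the first constant, $b$ the last constant and $h_*$ the last symbol. For any term $s$, put

$$s^+=h_*(s,\dots,s).$$

The *depth* $|t|$ is $1$ for a constant, and otherwise one more than the largest depth of an argument. Thus $|t^+|=|t|+1$. Let $D_m$ be the set of ground terms of depth at most $m$, so that $N(t)=\#D_{|t|}$. Put $\mu_1=b$ and $\mu_{m+1}=\mu_m^+$. We always have $\#D_m\ge m$. We have $\#D_m\ge2^{m-1}$ unless $L$ has just one function symbol and it is unary. Consequently the length of $t$ is polynomial in $N(t)$.

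A *program* is a finite set of definite Horn clauses over $L$, with any predicate symbols. A variable is *local* if it occurs in the body of a clause but not in its head. Let $HB$ be the set of ground atoms over the predicates of the program. For $I\subseteq HB$, let $f_\Pi(I)$ be the set of heads of ground instances of clauses whose bodies lie in $I$. We write $f$ when $\Pi$ is understood.

The map $f$ is monotonic and preserves unions of increasing sequences. Its least fixed point $M=\mathbf M(\Pi)=\bigcup_nf^n(\emptyset)$ is the least Herbrand model, and is r.e. [1]. A program with a distinguished unary predicate $p$ *defines* the set $\{t:p(t)\in M\}$.

The *level* $|A|$ of a ground atom is one more than the largest depth of its arguments, or $1$ if it has none. Let $H_m$ be the finite set of atoms of level at most $m$, and let $E_m=HB\setminus H_m$. Write $I=_mJ$ if $I\cap H_m=J\cap H_m$. For $I\ne J$, put $d(I,J)=2^{-m}$, where $m$ is the least level at which they differ. The space $2^{HB}$ is compact, and convergence in $d$ is set-theoretic convergence.

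**Definition 2.1.** Let $J$ be a fixed point of $f$.

1. $J$ is *stable* [9] if for every $\epsilon>0$ there is $\delta(\epsilon)>0$ such that $d(I,J)<\delta(\epsilon)$ implies $d(f^n(I),J)<\epsilon$ for all $n\ge1$.
2. For $K\ge1$, $J$ is *$K$-stable* if one can take $\delta(\epsilon)=\epsilon/K$. Equivalently, $d(f^n(I),J)\le K\,d(I,J)$ for all $I$ and $n$.
3. $J$ is *attracting* if $f^n(I)\to J$ for all $I$ in some neighbourhood of $J$. It is *globally attracting* if this holds for all $I$.

A program is *stable*, or *$K$-stable*, if all its fixed points are.

Nonzero distances are powers of $2$, so $K$-stability with $K<2$ is the same as $1$-stability. For $c\in\{0,1\}$, a fixed point $J$ is $2^c$-stable exactly when

$$I=_{m+c}J\ \Longrightarrow\ f^n(I)=_mJ\qquad\text{for all }I,m,n.\tag{2.1}$$

**Lemma 2.2.** If $\Pi$ is covered, then $f$ is continuous in $d$. If in addition $f$ has only one fixed point, that point is globally attracting.

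*Proof.* A ground atom heads only finitely many ground instances, which gives continuity. The sequences $f^n(\emptyset)$ and $f^n(HB)$ are monotonic, so they converge, and their limits are fixed points. Every $f^n(I)$ lies between them. $\Box$

We shall use two known theorems.

**Theorem 2.3.** ([13]; see [4]) Consider finite relational structures equipped with the successor relation and the first and last elements of a linear order. For each polynomial-time property of these structures, there is a function-free program which derives an atom $goal$ exactly on the structures with that property. Negation is applied only to input relations and equality.

**Theorem 2.4.** (Mal'cev; see [10]) The first-order theory of the algebra of ground terms over $L$, with equality, is decidable.

## 3. Two programs with stable least models

One might hope that $(*)$ holds whenever the limit program has a stable least model and the $\Pi_n$ only add facts to it. Here are two counterexamples over a constant $a$ and a unary symbol $s$.

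**Example 3.1.** Let $\Pi$ consist of the clause

$$p(x)\leftarrow p(s(x)),\ q(y).$$

If $I$ misses $H_{m+1}$, then $f(I)$ misses $H_m$. Also $f^2(I)=\emptyset$ for every $I$. So $\emptyset$ is the only fixed point, and it is $2$-stable. Obtain $\Pi_n$ by adding the facts $p(s^n(a))$ and $q(s^n(a))$. Then $\lim\Pi_n=\Pi$, but $\lim\mathbf M(\Pi_n)=\{p(s^i(a)):i\ge0\}$.

**Example 3.2.** Let $\Pi$ consist of the covered clause

$$p(x,y)\leftarrow p(x,s(y)),\ p(s(x),a).$$

Its least model is $\emptyset$. Call $\{p(s^i(a),s^j(a)):j\ge0\}$ row $i$. If $I$ lacks the single atom $p(s^{i+1}(a),a)$, then all of row $i$ is empty in $f(I)$. The row stays empty, because each of its atoms needs another atom of the same row. By (2.1), $\emptyset$ is $2$-stable.

Now obtain $\Pi_n$ by adding the facts $p(s^n(a),a)$ and $p(x,s^n(a))$. Downward induction on $i$, and within each row on $j$, derives $p(s^i(a),s^j(a))$ for all $i<n$ and $j\le n$. Hence $\lim\Pi_n=\Pi$, but $\lim\mathbf M(\Pi_n)=HB$.

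In Example 3.2, one atom of low level erases the errors in an infinite row in a single step. We shall put a whole computation in each row.

## 4. The main theorems

For a program $\Pi$, let $M_m$ be its least model containing $E_m$. Then $M\subseteq M_{m+1}\subseteq M_m$.

**Lemma 4.1.** For a fixed program and $m\ge2$, the set $M_m\cap H_m$ is computable in time polynomial in $\#D_{m-1}$. If $M$ is $1$-stable, then $M_m=_mM$ for all $m$.

*Proof.* Take the ground instances with heads in $H_m$ and delete their subgoals in $E_m$. The least model of the resulting propositional program is $M_m\cap H_m$. If a variable has a value outside $D_{m-1}$, all atoms containing that variable lie in $E_m$. Replacing the value by $\mu_m$ therefore gives the same propositional clause. So a clause with $v$ variables requires at most $(\#D_{m-1}+1)^v$ instances, and the time bound follows.

If $M$ is $1$-stable, then $f(M\cup E_m)=_mM$. Hence $M\cup E_m$ is a model, and it equals $M_m$. $\Box$

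To construct $1$-stable programs, we compare depths by the following clauses, for all $h\in L$ of arity $r\ge0$:

$$\begin{aligned}
le(h(x_1,\dots,x_r),y)&\leftarrow lt(x_1,y),\dots,lt(x_r,y),\\
lt(x,h(y_1,\dots,y_r))&\leftarrow le(x,y_i)\qquad(1\le i\le r).
\end{aligned}\tag{4.1}$$

Suppose these are the only clauses for $le$ and $lt$. Induction on $|t|+|u|$ shows that in **every** fixed point, $le(t,u)$ holds iff $|t|\le|u|$, and $lt(t,u)$ holds iff $|t|<|u|$.

**Definition 4.2.** A covered program is *tame* if its clauses for $le$ and $lt$ are exactly (4.1), and every ground instance with head $A$ satisfies one of two conditions:

1. all its subgoals have level at most $|A|$;
2. it has a subgoal $lt(t,u)$ of level at most $|A|$ with $|t|\ge|u|$.

**Lemma 4.3.** Every tame program is $1$-stable.

*Proof.* Let $J$ be a fixed point and $I=_mJ$. Consider an instance with head in $H_m$. Under condition 1, its body holds in $I$ iff it holds in $J$. Under condition 2, its body fails in both. Thus $f(I)=_mf(J)=J$, and iteration gives (2.1). $\Box$

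**Theorem 4.4.** For a set $S$ of ground terms, the following are equivalent.

(a) Membership $t\in S$ is decidable in time polynomial in $N(t)$.

(b) $S$ is defined by a covered $1$-stable program.

(c) $S$ is defined by a program whose least model is $1$-stable.

*Proof.* Clearly (b) implies (c). Lemma 4.1 with $m=|t|+1$ shows that (c) implies (a). Assuming (a), we construct a tame program in three steps.

*Step 1: bounded quantifiers.* Let $A$ be an atom and $\vec B$ a list of atoms, all with variables as arguments. Let $\vec x$ list the variables of $A$, and let $y$ be one of them. Suppose $\vec B$ uses only $\vec x$ and a further variable $v_0$. We implement

$$A\leftarrow(\exists v_0\in D_{|y|})\ \vec B$$

without local variables. Let $\rho$ be the largest arity in $L$, and regard $\vec v=(v_0,\dots,v_\rho)$ as registers. Write $\vec v[i:=s]$ for the result of putting $s$ in register $i$. With a new predicate $e$, take the following clauses for all $h\in L$ of arity $r\ge0$ and all applicable $i,j$:

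$$\begin{aligned}
A&\leftarrow e(\vec x,y,\dots,y),\\
e(\vec x,\vec v)&\leftarrow\vec B,\\
e(\vec x,\vec v)&\leftarrow e(\vec x,\vec v[i:=v_j]),\\
e(\vec x,\vec v[i:=h(z_1,\dots,z_r)])&\leftarrow e(\vec x,\vec v[i:=z_j]),\\
e(\vec x,\vec v)&\leftarrow e(\vec x,\vec v[i:=h(v_1,\dots,v_r)]),\ lt(v_1,y),\dots,lt(v_r,y).
\end{aligned}$$

These clauses are covered, and each instance satisfies one of the conditions of Definition 4.2. Read from head to body, the last three copy a register, select a subterm, and build a term of depth at most $|y|$. Starting from $(y,\dots,y)$, all registers remain in $D_{|y|}$.

Conversely, every $u\in D_{|y|}$ can be placed in $v_0$. We use induction on the number of occurrences of nonconstant symbols in $u$. A constant is built directly. Otherwise, choose an occurrence of a nonconstant subterm whose arguments are all constants, and replace it by $a$ to obtain $u'$. Put $u'$ in $v_0$ by induction, and build the chosen subterm in the other registers.

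Now rebuild the ancestors of this occurrence in $u$, from the bottom up. At each ancestor, copy the term already built into its argument register, obtain the other arguments as subterms of $v_0$, and apply the symbol. All terms built are subterms of $u$, so the $lt$ subgoals hold. Finally, copy $u$ to $v_0$.

Thus the clauses implement the quantifier in the least model. Several quantifiers can be nested by using new predicates.

*Step 2: an order on $D_m$.* Order terms lexicographically, first by root symbol and then by arguments from left to right. The first element of $D_m$ is $a$, and the last is $\mu_m$. The clauses $top(b)$ and $top(z^+)\leftarrow top(z)$ define $\{\mu_m:m\ge1\}$. Add the facts

$$\begin{aligned}
&next(h,h',b)&&\text{for consecutive constants }h,h',\\
&next(h(z,\dots,z),\,h'(a,\dots,a),\,z^+)&&\text{for consecutive symbols }h,h',
\end{aligned}$$

and, for each function symbol $h$ and each argument position, the rule

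$$next(h(\vec x,x,z,\dots,z),\ h(\vec x,x',a,\dots,a),\ z^+)\leftarrow next(x,x',z).$$

By induction on $m$, for $u,u'\in D_m$ the atom $next(u,u',\mu_m)$ is derivable iff $u'$ is the successor of $u$ in $D_m$.

*Step 3: the computation.* Associate with $t$ the structure $\mathfrak A_t$ on $D_{|t|}$ with the following relations:

- $succ$, $first$ and $last$, for the order of Step 2;
- $root=\{t\}$;
- $R_h=\{(u,\vec u):u=h(\vec u)\}$, for each $h\in L$.

From $\mathfrak A_t$ we can recover $t$ and decide $t\in S$ in time polynomial in the size of the structure. Stop this algorithm after that polynomial number of steps on all structures. Theorem 2.3 then gives a program $Q$ which derives $goal$ on $\mathfrak A_t$ iff $t\in S$.

On the structures $\mathfrak A_t$, negation can be removed from $Q$. Two elements differ iff a nonempty $succ$-path leads from one to the other. The complements of $root$, $first$ and $last$ are defined by inequality with their unique members. The atom $succ(u,u')$ fails iff $u$ is last or its successor differs from $u'$. The atom $R_h(u,\vec u)$ fails iff the unique decomposition of $u$ has another symbol or some different argument. So we may assume that $Q$ is Horn.

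Give each predicate of $Q$ two more arguments $x,y$, passed unchanged from head to body. They will hold $t$ and $\mu_{|t|}$. Define the input predicates and equality by

$$R_h(h(\vec v),\vec v,x,y),\quad root(x,x,y),\quad first(a,x,y),\quad last(y,x,y),\quad eq(v,v,x,y),$$

$$succ(v,v',x,y)\leftarrow next(v,v',y).$$

Use Step 1 to quantify the local variables of each rule of $Q$ over $D_{|y|}$. Induction on derivations, in each direction, shows that for $\vec u$ in $D_{|t|}$ the atom $q(\vec u,t,\mu_{|t|})$ is derivable iff $Q$ derives $q(\vec u)$ on $\mathfrak A_t$. Finally, use Step 1 to add

$$p(x)\leftarrow(\exists y\in D_{|x|})\ top(y),\ le(x,y),\ goal(x,y).$$

The resulting program defines $S$. All clauses not supplied by Step 1 satisfy the subterm condition, so the program is tame. Lemma 4.3 gives (b). $\Box$

Under the subterm condition, membership is decidable in time polynomial in the number of distinct subterms [7, Lemma 2]. Suppose $L$ has two function symbols, or one of arity at least $2$. By the time hierarchy theorem, there is a set $X$ of positive integers decidable in time $2^{O(m)}$ but not in time polynomial in $m$. By Theorem 4.4, $\{\mu_m:m\in X\}$ is defined by a $1$-stable program. No program satisfying the subterm condition defines it.

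We next allow an arbitrary $\delta(\epsilon)$. Stability concerns errors introduced once, whereas $M_m$ results from supplying $E_m$ at every step. The following lemma passes from the first kind of perturbation to the second.

**Lemma 4.5.** If $\Pi$ is covered and stable, then $M=\bigcap_mM_m$.

*Proof.* Suppose $A\in\bigcap_mM_m$ and $A\notin M$. Put

$$W=\{I:A\in f^n(I)\text{ for some }n\ge0\}.$$

This set is open by Lemma 2.2, and $\emptyset\notin W$.

For each $m$, iterating $I\mapsto f(I)\cup E_m$ from $\emptyset$ gives an increasing sequence with union $M_m$. Some member contains $A$, and so belongs to $W$. Hence there are consecutive members

$$I_m\subseteq I'_m=f(I_m)\cup E_m,\qquad I_m\notin W,\quad I'_m\in W.$$

By compactness, pass to a subsequence on which $I_m$ converges to some $I$. Then $I\notin W$. By continuity, $I'_m\to f(I)$, so $I\subseteq f(I)$. It follows that $J=\bigcup_nf^n(I)$ is a fixed point, and $A\notin J$.

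Since $J$ is stable, $J\cup E_r\notin W$ for some $r$. For large $m$ in the subsequence, $I'_m=_rf(I)$, and therefore $I'_m\subseteq J\cup E_r$. Monotonicity gives $I'_m\notin W$, a contradiction. $\Box$

For the matching constructions we need a model of computation on terms.

**Definition 4.6.** A *machine* is a covered program $Z$, with a distinguished predicate $c_0$, such that:

1. each clause is a fact or a rule with one subgoal;
2. each argument of a subgoal is a variable or a symbol of $L$ applied to variables;
3. no ground atom is an instance of the heads of two clauses.

The *run* on $t$ starts at $c_0(t,a,\dots,a)$ and repeatedly passes from the head of a ground rule instance to its subgoal. It *halts* if it is finite, and *accepts* if it reaches an instance of a fact.

These are ordinary register machines, with predicates as states and arguments as registers. The terms $a,a^+,a^{++},\dots$ provide counters, so counter machines [11] can be simulated. A machine can compute a numerical code of its input by reading the symbols in prefix order. It keeps unread subterms on a stack built with a symbol of arity at least $2$; if there is no such symbol, no stack is needed. Thus every r.e. set of ground terms is accepted by a machine, and every recursive set by a machine which halts on all inputs.

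**Lemma 4.7.** Let $Z$ accept the set $S$. There is a tame program $\Gamma$, with a unique fixed point $G$ and binary predicates $lo$ and $hi$, such that for all $t,u$,

$$lo(t,u)\in G\ \Longrightarrow\ t\in S\ \Longrightarrow\ hi(t,u)\in G.\tag{4.2}$$

If $Z$ halts on $t$, both implications are equivalences for all sufficiently deep $u$.

*Proof.* For each predicate $c$ of $Z$, introduce predicates $c^{lo}$ and $c^{hi}$ with two more arguments, a clock $z$ and a bound $y$. Start with (4.1), and let $\sigma$ range over $\{lo,hi\}$. For each fact $c(\vec s)$ of $Z$, add $c^\sigma(\vec s,z,y)$. For each rule $c_1(\vec s_1)\leftarrow c_2(\vec s_2)$ with variables $v_1,\dots,v_j$, put $v_0=z$ and add

$$\begin{aligned}
c_1^\sigma(\vec s_1,z,y)&\leftarrow c_2^\sigma(\vec s_2,z^+,y),\ lt(v_0,y),\dots,lt(v_j,y),\\
c_1^{hi}(\vec s_1,z,y)&\leftarrow le(y,v_i)\qquad(0\le i\le j).
\end{aligned}$$

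Finally, add $\sigma(x,y)\leftarrow c_0^\sigma(x,a,\dots,a,a,y)$.

If all $lt$ subgoals in the first displayed clause express true inequalities, every argument in its body has depth at most $|y|$. In the remaining clauses no subgoal has higher level than the head. Thus $\Gamma$ is tame.

In a fixed point, the truth of a ground atom $c^\sigma(\vec s,z,y)$ is determined by $le$ and $lt$ atoms and, only when $|z|<|y|$, by at most one atom with clock $z^+$. Downward induction on the clock shows that the fixed point is unique.

Say that the run is *interrupted* at bound $u$ if a rule applies while the clock or one of the rule's variables has depth at least $|u|$. Then $lo(t,u)\in G$ iff the run on $t$ accepts without interruption, and $hi(t,u)\in G$ iff it accepts or is interrupted. This gives (4.2). A finite run is not interrupted when $u$ is deep enough. $\Box$

With a new predicate $w$, define

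$$\Delta_1=Z\cup\{w(x)\leftarrow c_0(x,a,\dots,a)\},\qquad\Delta_2=\Gamma\cup\{w(x)\leftarrow lo(x,y)\}.$$

The least model of either program contains $w(t)$ iff $t\in S$. Call such a program *exact* if the same holds in every fixed point. By Lemma 4.7, $\Delta_2$ is always exact. The program $\Delta_1$ is exact if $Z$ halts on all inputs. Indeed, a fixed point containing $w(t)$ contains the whole run on $t$, and the last atom of that run must then be an instance of a fact.

We shall use one copy of $\Delta\in\{\Delta_1,\Delta_2\}$ for each pair of ground terms. For each predicate $q$ of $\Delta$, take a new predicate $q'$ with two more arguments. For an atom $B=q(\vec s)$ and an interpretation $I$, write

$$B[x,k]=q'(x,k^+,\vec s),\qquad I[t,u]=\{B:B[t,u]\in I\}.$$

The variables in the clauses of $\Delta$ are renamed apart from $x$ and $k$. A $q'$-atom whose second argument is not of the form $u^+$ will head no ground instance. Such atoms are absent from every fixed point and every $f(I)$, so we ignore them.

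We also use a new binary predicate $g$ and a new unary predicate $p$. The levels satisfy

$$\begin{gathered}
|p(t)|=|g(t,a)|\le|g(t,u)|=|lo(t,u)|=|hi(t,u)|,\\
|g(t,u)|\le|g(t,u^+)|\le|B[t,u]|,\\
|w(t)[t,u]|=|g(t,u^+)|\le|g(t,u)|+1.
\end{gathered}\tag{4.3}$$

**Theorem 4.8.** For a set $S$ of ground terms, the following are equivalent.

(a) $S$ is recursive.

(b) $S$ is defined by a covered program with a unique fixed point, which is $2$-stable and globally attracting.

(c) $S$ is defined by a covered stable program.

(d) $S$ is defined by a program whose least model is attracting.

*Proof.* Clearly (b) implies (c) and (d). Under (c), Lemmas 4.1 and 4.5 show that the complement of $M$ is r.e., which gives (a).

Under (d), choose $m$ such that $f^n(I)\to M$ for $I=M\cup E_m$. All these iterates contain $M$, so $M=\bigcap_nf^n(I)$. Since $I$ is cofinite, its relations are first-order definable in the term algebra. By unfolding the clauses, we can compute definitions of the relations of $f^n(I)$ from $n$. By Theorem 2.4, the complement of $M$ is again r.e., and (a) follows.

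Now assume (a). Choose $Z$ accepting $S$ and halting on all inputs, and put $\Delta=\Delta_1$. Let $\Pi$ consist of $\Gamma$ and the clauses below. Here $q$ ranges over the predicates of $\Delta$, the variables $\vec z$ are new and distinct, and $B\leftarrow\vec B$ ranges over the clauses of $\Delta$, including facts.

$$\begin{aligned}
q(\vec z)[x,k]&\leftarrow g(x,k),\ g(x,k^+),\\
B[x,k]&\leftarrow g(x,k),\ \vec B[x,k],\\
B[x,k]&\leftarrow g(x,k^+),\ \vec B[x,k],\\
g(x,k)&\leftarrow lo(x,k),\\
g(x,k)&\leftarrow hi(x,k),\ w(x)[x,k],\\
p(x)&\leftarrow g(x,a).
\end{aligned}$$

This program is covered. Writing $HB_\Delta$ for the Herbrand base of $\Delta$, we have

$$f(I)[t,u]=\begin{cases}
HB_\Delta&\text{if both }g(t,u),\ g(t,u^+)\text{ are in }I,\\
f_\Delta(I[t,u])&\text{if exactly one is in }I,\\
\emptyset&\text{if neither is in }I.
\end{cases}\tag{4.4}$$

Call one of the atoms $p(t)$, $g(t,u)$, $B[t,u]$ *correct* in $I$ if its membership in $I$ is equivalent to $t\in S$. From (4.2) we obtain:

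> $(\dagger)$ If $I$ agrees with $G$ on $lo(t,u)$ and $hi(t,u)$, and $w(t)[t,u]$ is correct in $I$, then $g(t,u)$ is correct in $f(I)$.

*The fixed point is unique.* Let $J$ be a fixed point. Its restriction to the predicates of $\Gamma$ is $G$. For each $t$, Lemma 4.7 makes $g(t,u)$ correct in $J$ for all sufficiently deep $u$.

Suppose $g(t,u^+)$ is correct and $g(t,u)$ is not. Exactly one of them is in $J$, so (4.4) makes $J[t,u]$ a fixed point of $f_\Delta$. Since $\Delta$ is exact, $w(t)[t,u]$ is correct. This contradicts $(\dagger)$.

Downward induction along $u,u^+,u^{++},\dots$ now shows that every $g(t,u)$ is correct. So is every $p(t)$, and by (4.4) every $B[t,u]$. Hence $J$ is unique and $\Pi$ defines $S$. By Lemma 2.2, $J$ is globally attracting.

*The fixed point is $2$-stable.* Let $I=_{m+1}J$ and $I_n=f^n(I)$. The atoms of $\Gamma$ evolve under $f_\Gamma$ alone, so by Lemma 4.3 those in $H_m$ agree with $G$ at all times.

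Fix $g(t,u)\in H_m$. By (4.3), the atoms $g(t,u)$, $g(t,u^+)$ and $w(t)[t,u]$ are correct in $I_0$. By $(\dagger)$, $g(t,u)$ is correct in $I_1$. There are two cases.

Case 1. $t\notin S$. By (4.4), $I_1[t,u]=\emptyset$. Suppose $g(t,u)\notin I_n$ and $I_n[t,u]\subseteq\mathbf M(\Delta)$. Then $w(t)[t,u]\notin I_n$, so $g(t,u)\notin I_{n+1}$ by $(\dagger)$. Also

$$I_{n+1}[t,u]\subseteq f_\Delta(I_n[t,u])\subseteq\mathbf M(\Delta).$$

Case 2. $t\in S$. By (4.4), $I_1[t,u]=HB_\Delta$. Suppose $g(t,u)\in I_n$ and $I_n[t,u]\supseteq\mathbf M(\Delta)$. Then $w(t)[t,u]\in I_n$, so $g(t,u)\in I_{n+1}$ by $(\dagger)$. Also

$$I_{n+1}[t,u]\supseteq f_\Delta(I_n[t,u])\supseteq\mathbf M(\Delta).$$

By induction, every $g$-atom in $H_m$ is correct at all times. If $p(t)\in H_m$, then $g(t,a)\in H_m$, so $p(t)$ remains correct. If $B[t,u]\in H_m$, then both $g(t,u)$ and $g(t,u^+)$ are in $H_m$, so $B[t,u]$ remains correct by (4.4). Thus $I_n=_mJ$ for all $n$, and (b) holds. $\Box$

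The next theorem shows that condition (c) can neither admit a local variable nor be restricted to the least fixed point.

**Theorem 4.9.** For a set $S$ of ground terms, the following are equivalent.

(a) $S$ is recursively enumerable.

(b) $S$ is defined by a $2$-stable program in which one clause has one local variable and all other clauses have none.

(c) $S$ is defined by a covered program whose least model is $2$-stable.

In particular, there is a $2$-stable program with an r.e.-complete least Herbrand model.

*Proof.* Least models are r.e., so we need only start from (a). Choose $Z$ accepting $S$. Take $\Delta=\Delta_2$ for (b), and $\Delta=\Delta_1$ for (c). With the conventions of the preceding proof, let $\Pi$ consist of $\Gamma$, the clauses

$$\begin{aligned}
B[x,k]&\leftarrow g(x,k^+),\ \vec B[x,k],\\
g(x,k)&\leftarrow lo(x,k),\\
g(x,k)&\leftarrow w(x)[x,k],\\
p(x)&\leftarrow g(x,a),
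\end{aligned}$$

and the clauses

$$p(x)\leftarrow p(x),\qquad g(x,k)\leftarrow p(x),\qquad q(\vec z)[x,k]\leftarrow p(x).\tag{4.5}$$

For $\Delta_1$, this program is covered. For $\Delta_2$, its only local variable is in the copy of the clause for $w$.

The *block* of $t$ consists of $p(t)$ and all atoms $g(t,u)$ and $B[t,u]$. If $p(t)\in I$, then $f(I)$ contains the whole block, by (4.5). If $p(t)\notin I$, then

$$f(I)[t,u]=\begin{cases}f_\Delta(I[t,u])&\text{if }g(t,u^+)\in I,\\ \emptyset&\text{otherwise.}\end{cases}\tag{4.6}$$

Every fixed point restricts to $G$ on the predicates of $\Gamma$. Call a fixed point *regular* if each block is contained in it or disjoint from it.

*Step 1: $M$ is regular and $\Pi$ defines $S$.* Let $t\in S$. By Lemma 4.7, $g(t,u)\in M$ for all sufficiently deep $u$. Whenever $g(t,u^+)\in M$, the set $M[t,u]$ is a model of $\Delta$. It therefore contains $w(t)$, and so $g(t,u)\in M$. Descending to $u=a$ gives $p(t)\in M$, and hence the whole block.

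Let $t\notin S$. No atom $lo(t,u)$ is in $M$. Every instance with head in the block has such an atom as a subgoal, or has a subgoal in the block. So no atom of the block is ever derived.

*Step 2: every regular fixed point $J$ is $2$-stable.* Let $I=_{m+1}J$ and $I_n=f^n(I)$. As before, the atoms of $\Gamma$ in $H_m$ agree with $G$ at all times. Consider a block which meets $H_m$. By (4.3), its atom $p(t)$ lies in $H_m$.

If the block is contained in $J$, then $p(t)\in I_0$. So the block is contained in $I_n$ for every $n\ge1$.

Suppose the block is disjoint from $J$. Since $M\subseteq J$, we have $t\notin S$. Put $V=\{u:g(t,u)\in H_m\}$, and note that $a\in V$. We prove by induction on $n$ that, for all $u\in V$:

(i) none of $p(t)$, $g(t,u)$, $w(t)[t,u]$ is in $I_n$;

(ii) if $n\ge1$, then $I_n[t,u]\subseteq\mathbf M(\Delta)$.

For $n=0$, the atoms in (i) lie in $H_{m+1}$ and are absent from $J$. Assume the statements for $n$. Since $p(t)$ and $g(t,a)$ are absent from $I_n$, we have $p(t)\notin I_{n+1}$. Since $p(t)$, $lo(t,u)$ and $w(t)[t,u]$ are absent from $I_n$, we have $g(t,u)\notin I_{n+1}$.

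If $n=0$, the atom $g(t,u^+)\in H_{m+1}$ is also absent from $I_0$, so (4.6) gives $I_1[t,u]=\emptyset$. If $n\ge1$, then (4.6) and (ii) give

$$I_{n+1}[t,u]\subseteq f_\Delta(I_n[t,u])\subseteq\mathbf M(\Delta),$$

whether or not $g(t,u^+)\in I_n$. This proves (ii) for $n+1$. Since $w(t)\notin\mathbf M(\Delta)$, it also completes (i).

Finally, if $B[t,u]\in H_m$, then $u^+\in V$ by (4.3). By (i) and (4.6), $B[t,u]$ is absent from every $I_{n+1}$. Thus $I_n=_mJ$ for all $n$. Steps 1 and 2 prove (c).

*Step 3: if $\Delta$ is exact, every fixed point $J$ is regular.* If $p(t)\in J$, the block of $t$ is contained in $J$. Suppose $p(t)\notin J$, so that $t\notin S$. By (4.6), each $J[t,u]$ is empty or is a fixed point of $f_\Delta$. In neither case does it contain $w(t)$. Hence no clause for $g(t,u)$ has its body in $J$, and all these atoms are absent. Applying (4.6) again shows that every $J[t,u]$ is empty. So the block is disjoint from $J$.

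Since $\Delta_2$ is exact, Steps 1–3 prove (b). $\Box$

## 5. The limits of stable Horn logic programs

The models $M_n$ arise from a convergent sequence of finite programs. For $n\ge1$, let $F_n$ consist of the atoms of level $n+1$ without repeated variables, taken up to renaming. Here variables have depth $1$. The sets $F_n$ are finite and pairwise disjoint, and the ground instances of $F_n$ form $E_n$. Therefore

$$\lim_{n\to\infty}(\Pi\cup F_n)=\Pi,\qquad\mathbf M(\Pi\cup F_n)=M_n.$$

The threshold between the constants $1$ and $2$ appears again in the rate at which $(*)$ holds for this sequence.

**Theorem 5.1.**

1. If $M$ is $1$-stable, then $d(M_n,M)<2^{-n}$ for all $n$.
2. If $\Pi$ is covered and stable, then $\lim M_n=M$.
3. For every total recursive function $\varphi$, there is a covered program with a unique, globally attracting, $2$-stable fixed point such that $d(M_{\varphi(k)},M)\ge2^{-k}$ for infinitely many $k$.

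*Proof.* Parts 1 and 2 follow from Lemmas 4.1 and 4.5.

For part 3, we may assume $\varphi(k)\ge k$, since $d(M_n,M)$ is nonincreasing in $n$. Let $T(t)$ be the time needed to compute $\varphi(|t|+1)$, plus $2^{\#D_{\varphi(|t|+1)}}$. The function $T$ is recursive. By diagonalization, there is a recursive set $S$ of ground terms which is not decidable in time $O(T(t))$.

Take the program of Theorem 4.8(b) for $S$. If $d(M_{\varphi(k)},M)<2^{-k}$ for all large $k$, then for all but finitely many $t$,

$$t\in S\iff p(t)\in M_{\varphi(|t|+1)}.$$

Lemma 4.1 would then decide $S$ in time $O(T(t))$, a contradiction. $\Box$

## 6. Conclusion

For finite Horn programs over finitely many constant and function symbols, we have found how far the recursiveness theorem of [9] extends when stability replaces the subterm condition. It extends to programs with a $1$-stable least model, with an exact time bound. It also extends to covered stable programs and to programs with an attracting least model. These two classes define every recursive set, even with $\delta(\epsilon)=\epsilon/2$. It fails with that same $\delta$ if a single local variable is admitted, or if stability is required only of the least fixed point. Our constructions use auxiliary predicates of several arguments, and we have not determined the least arity at which the jump from $1$-stability to $2$-stability occurs.

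## References

[1] Apt, K. R., Logic programming, in: *Handbook of Theoretical Computer Science*, Vol. B, Elsevier, 1990, Chapter 10.

[2] Asarin, E. and Bouajjani, A., Perturbed Turing machines and hybrid systems, in: *Proc. 16th IEEE Symposium on Logic in Computer Science*, 2001, 269–278.

[3] Bezem, M., *Characterizing termination of logic programs with level mappings*, Report CS-R8912, CWI, Amsterdam, 1989.

[4] Dantsin, E., Eiter, T., Gottlob, G. and Voronkov, A., Complexity and expressive power of logic programming, *ACM Computing Surveys* 33 (2001), 374–425.

[5] Delvenne, J.-C., Kůrka, P. and Blondel, V. D., Decidability and universality in symbolic dynamical systems, *Fundamenta Informaticae* 74 (2006), 463–490; arXiv:cs/0404021.

[6] Fitting, M., Metric methods: three examples and a theorem, *J. Logic Programming* 21 (1994), 113–127.

[7] Givan, R. and McAllester, D., Polynomial-time computation via local inference relations, arXiv:cs/0007020, 2000.

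[8] Li, W., Ma, S., Sui, Y. and Xu, K., A logical framework for convergent infinite computations, arXiv:cs/0105020, 2001.

[9] Ma, S., Sui, Y. and Xu, K., The limits of Horn logic programs, arXiv:cs/0103008, 2001.

[10] Maher, M. J., Complete axiomatizations of the algebras of finite, rational and infinite trees, in: *Proc. 3rd IEEE Symposium on Logic in Computer Science*, 1988, 348–357.

[11] Minsky, M. L., *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.

[12] Nienhuys-Cheng, S. H., Distances and limits on Herbrand interpretations, in: *Inductive Logic Programming*, LNAI 1446, Springer, 1998, 250–260.

[13] Papadimitriou, C. H., A note on the expressive power of Prolog, *Bulletin of the EATCS* 26 (1985), 21–23.

[14] Seda, A. K. and Hitzler, P., Strictly level-decreasing logic programs, in: *Proc. 2nd Irish Workshop on Formal Methods*, 1998.
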